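# Unique minimal liftings and stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a maximal lattice-free polytope has the covering property, then its gauge has a unique minimal lifting, and each value of this lifting is the optimum of a closest vector problem. Affine maps, coproducts and limits produce such polytopes in every dimension. We ask whether their liftings can be evaluated in time polynomial in the dimension. We introduce a skew coproduct, which gives a normal form for everything these operations produce from polytopes of bounded dimension, and for every crosspolytope with the covering property. We prove that evaluating the lifting from this normal form is polynomial-time equivalent to solving simple stochastic games. Together with a recently announced algorithm for stochastic games, this gives a positive answer.

## 1 Introduction

**Cut-generating pairs.** Let $\Lambda$ be a lattice in $\mathbb R^n$ and let $S=b+\Lambda$ with $b\notin\Lambda$. Two functions $\psi,\pi:\mathbb R^n\to\mathbb R$ form a *cut-generating pair* for $S$ if
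$$\sum_i\psi(r_i)s_i+\sum_j\pi(p_j)y_j\ge1$$
whenever $s_i\in\mathbb R_+$, $y_j\in\mathbb Z_+$ and $\sum_i r_is_i+\sum_jp_jy_j\in S$. We then call $\pi$ a *lifting* of $\psi$. In applications the vectors $r_i,p_j$ come from $n$ rows of a simplex tableau, and each function value is one coefficient of a cutting plane.

A convex set is *$S$-free* if its interior misses $S$. The usual choice for $\psi$ is the gauge of a maximal $S$-free set $B$ with $0\in\operatorname{int}(B)$. Such a set is a polytope or a cylinder over one [18], so we consider only polytopes.

**Unique minimal liftings.** One lifting of $\psi$ is always available:
$$\psi^*(r)=\min_{w\in\Lambda}\psi(r+w).\tag{1.1}$$
It is the unique minimal lifting exactly when the lattice translates of the *lifting region* of Dey and Wolsey [10] cover $\mathbb R^n$ [3]. This is the *covering property*. Extending work in [2, 4], Basu and Paat [5] proved that the property is preserved by affine maps, coproducts and limits. Starting from low-dimensional examples, one thus obtains a formula for a minimal lifting with any number of rows.

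**The cost of one coefficient.** Formula (1.1) is an integer program in $n$ variables. It can be solved in polynomial time for fixed $n$ [2], and there is a fast method for $n=2$ [12]. For general $n$, the closest earlier work is by Basu and Sankaranarayanan [6]. They treat *generalized cross-polytopes*, which are built by translations and by coproducts with an interval. They evaluate (1.1) in $O(n2^n)$ steps, and in $O(n)$ steps for a subfamily. The following question does not seem to have been considered.

> *For the sets produced by the three operations, can the unique minimal lifting be evaluated in time polynomial in $n$?*

The proof of affine invariance in [5] does not supply an algorithm. It shows by invariance of domain that a certain piecewise affine map is onto, whereas an evaluation requires inverting that map.

**Statement of results.**

1. We define a *skew coproduct* of any number of polytopes, and show that it has the covering property whenever it is $S$-free (Theorem 3.1). Let $\mathcal C_d$ be the class of linear images of such skew coproducts whose parts have dimension at most $d$. This class is closed under all three operations (Theorem 3.2). For fixed $d$, its members are described by $O(n^2)$ numbers, although they can have $2^n$ facets.

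2. For fixed $d$, evaluating $\psi^*$ from this description reduces in polynomial time to solving one turn-based stochastic game (Theorem 4.1). The parts may also have arbitrary dimension, provided each comes with a branch-and-bound proof that it is lattice-free. With the algorithm announced by Ibsen-Jensen [15], the evaluation takes polynomial time.

3. Conversely, solving simple stochastic games reduces to distinguishing $\psi^*(r)\le\varepsilon$ from $\psi^*(r)\ge1-\varepsilon$ for crosspolytopes in $\mathcal C_1$ (Theorem 5.1). So the two problems are polynomial-time equivalent.

4. The class $\mathcal C_1$ contains every simplicial polytope that has the covering property and exactly one point of $S$ in the relative interior of each facet (Theorem 6.1). This includes all crosspolytopes with the covering property. For simplices, the classification is due to Basu, Cornuéjols and Köppe [4].

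In terms of cutting planes, these results remove the exponential dependence on the number of rows for all polytopes generated from a base of bounded dimension. For the family in [6] we also give an elementary polynomial-time method that does not use games (Section 6). We do not treat the truncated lattices allowed in [5].

## 2 Preliminaries

Inequalities and absolute values of vectors are taken componentwise, and $\mathbf 1$ is the all-ones vector. A *crosspolytope* is a polytope combinatorially equivalent to $\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}$. Every facet of a maximal $S$-free polytope has a point of $S$ in its relative interior [18].

**The lifting region and symmetry.** The lifting region is the union of the spindles
$$R(s)=\{r:\psi(r)+\psi(s-r)=1\},\qquad s\in S\cap B;$$
see [3, 5]. We call $(S,B)$ a *covering pair* if $B$ is a maximal $S$-free polytope with $0\in\operatorname{int}(B)$ that has the covering property. The next lemma expresses this through the symmetry condition of Gomory and Johnson [14].

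**Lemma 2.1.** *Let $B$ be an $S$-free convex body with $0\in\operatorname{int}(B)$ and gauge $\psi$. Then*
$$\psi^*(r)+\psi^*(b-r)\ge1\qquad\text{for all }r.\tag{2.1}$$
*Equality holds for all $r$ if and only if $(S,B)$ is a covering pair.*

*Proof.* The left side is the minimum of $\psi(r+w)+\psi(s-r-w)$ over $w\in\Lambda$ and $s\in S$. Each such sum is at least $\psi(s)\ge1$. It equals $1$ exactly when $s\in B$ and $r+w\in R(s)$.

It remains to show that equality everywhere implies maximality. Let $\tilde B\supseteq B$ be an $S$-free convex body with gauge $\tilde\psi$. Then $\tilde\psi^*\le\psi^*$, and (2.1) for $\tilde B$ forces $\tilde\psi^*=\psi^*$. Near the origin these functions equal $\tilde\psi$ and $\psi$. Hence $\tilde B=B$. ∎

**Encoding.** In algorithmic statements all data are rational and written in binary. For each description of $B$ used below, we have $\psi(r)=\max_ia_i\cdot r$ with vectors $a_i$ of polynomial size. Moreover $\psi^*(r)=a_i\cdot(r+w)$ for some $i$ and some $w\in\Lambda$. Standard estimates and continued fractions [21] therefore give the following.

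**Fact 2.2.** *Given $(S,B)$ and $r$, one can compute in polynomial time an integer $H$ such that $\psi^*$ is $H$-Lipschitz in the maximum norm and $\psi^*(r)$ has denominator at most $H$. The value $\psi^*(r)$ can be recovered in polynomial time from any approximation with error below $1/(2H^2)$.*

**Stochastic games.** Call a square matrix *stopping* if it is nonnegative and all its row sums are less than $1$. A *game* is a system
$$x_k=\operatorname{opt}_k\{\rho_k^++(P^+x)_k,\ \rho_k^-+(P^-x)_k\},\tag{2.2}$$
with one equation for each *state* $k$. Here $P^+$ and $P^-$ are stopping, and each $\operatorname{opt}_k$ is $\max$ or $\min$. These are the optimality equations of a turn-based discounted stochastic game. The right side is a contraction in the maximum norm, so there is a unique solution. It has polynomial size, and *solving* the game means computing it.

**Theorem 2.3** ([1, 8]). *Solving games (2.2), computing the values of simple stochastic games, and computing the values of turn-based stochastic mean-payoff games with binary data are polynomial-time Turing equivalent.*

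Two recent preprints bound this common complexity.

- The algorithm of [20] finds the states of nonnegative value in a turn-based stochastic mean-payoff game of size $L$ in time $2^{O(\log^2L)}$. Exact values follow by bisection.
- Ibsen-Jensen [15] gives a deterministic polynomial-time algorithm that approximates the values of concurrent stochastic mean-payoff games within any prescribed additive error. Simple stochastic games are a special case, and for them exact solution reduces to approximation [8, 9].

We use these two results as black boxes, and only in Corollary 4.2.

## 3 The covering property is preserved under skew coproducts

For $k=1,\dots,m$, let $(S_k,B_k)$ be a covering pair in $\mathbb R^{n_k}$, with $S_k=b_k+\Lambda_k$ and gauge $\psi_k$. Regard the spaces $\mathbb R^{n_k}$ as complementary coordinate subspaces of $\mathbb R^n$, and write $y_k$ for the $k$-th block of $y\in\mathbb R^n$. Choose weights $\mu_k>0$ with sum $1$, and a matrix $V$ with columns $v_1,\dots,v_m\in\mathbb R^n$. The *skew coproduct* with these data is the pair
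$$S=(S_1\times\dots\times S_m)+V\mathbf 1,\qquad B=\operatorname{conv}\bigcup_{k=1}^m\frac{B_k+v_k}{\mu_k}.\tag{3.1}$$
For $V=0$ this is the coproduct of [2, 5], and for $m=1$ it is a translation. In general, translating $S$ and $B$ by $c$ replaces each $v_k$ by $v_k+\mu_kc$.

Writing out the convex hull gives, for $h\ge0$,
$$hB=\{y+Vt:\ \mu\cdot t=h,\ \ t_k\ge\psi_k(y_k)\text{ for all }k\}.\tag{3.2}$$
The interior of $B$ is obtained by taking $h=1$ and making the inequalities strict. We call the skew coproduct *admissible* if $0\in\operatorname{int}(B)$ and $B$ is $S$-free. Put
$$\Psi(y)=\big(\psi_1^*(y_1),\dots,\psi_m^*(y_m)\big),\qquad\Phi(y)=y+V\Psi(y).$$

**Theorem 3.1.** *Suppose $0\in\operatorname{int}(B)$.*

*(i) $B$ is $S$-free if and only if every $\zeta\in\mathbb R^m$ satisfies*
$$\zeta_k\le\psi_k\big(-(V\zeta)_k\big)\ \text{ for all }k\quad\Longrightarrow\quad\mu\cdot\zeta\le0.\tag{3.3}$$

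*(ii) In that case $(S,B)$ is a covering pair, $\Phi$ is onto, and*
$$\psi^*(\Phi(y))=\mu\cdot\Psi(y)\qquad\text{for all }y.\tag{3.4}$$

*Proof.* (i) Assume (3.3). Let $s\in S_1\times\dots\times S_m$, and suppose $s+V\mathbf 1=y+Vt\in hB$ as in (3.2). With $\zeta=\mathbf 1-t$ we have $s=y-V\zeta$, so
$$1\le\psi_k(s_k)\le t_k+\psi_k(-(V\zeta)_k).$$
By (3.3), $1-h=\mu\cdot\zeta\le0$. Thus $B$ is $S$-free.

Conversely, let $B$ be $S$-free and let $\zeta$ satisfy the hypothesis of (3.3). For each $k$, choose a facet $a\cdot x=1$ of $B_k$ whose normal attains the maximum defining $\psi_k(-(V\zeta)_k)$. Choose $s_k\in S_k$ in its relative interior. For small $\varepsilon>0$, the vectors $y=s+\varepsilon V\zeta$ and $t=\mathbf 1-\varepsilon\zeta$ satisfy
$$\psi_k(y_k)=1-\varepsilon\psi_k(-(V\zeta)_k)\le t_k.$$
So the point $s+V\mathbf 1=y+Vt$ of $S$ lies in $(1-\varepsilon\mu\cdot\zeta)B$. This forces $\mu\cdot\zeta\le0$.

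(ii) For any $r$, the continuous map $t\mapsto\Psi(r-Vt)$ sends $[0,1]^m$ into itself. By Brouwer's theorem it has a fixed point $t$, and then $\Phi(r-Vt)=r$. So $\Phi$ is onto.

Given $y$, choose $w_k\in\Lambda_k$ with $\psi_k(y_k+w_k)=\psi_k^*(y_k)$. Applying (3.2) to $y+w$ and $t=\Psi(y)$ gives
$$\psi^*(\Phi(y))\le\mu\cdot\Psi(y).\tag{3.5}$$
Let $b'=(b_1,\dots,b_m)$ and $b=b'+V\mathbf 1$. By Lemma 2.1, $\Psi(b'-y)=\mathbf 1-\Psi(y)$, and hence $\Phi(b'-y)=b-\Phi(y)$. Adding (3.5) at $y$ and at $b'-y$ gives
$$\psi^*(\Phi(y))+\psi^*(b-\Phi(y))\le1.$$
Since $\Phi$ is onto, Lemma 2.1 shows that $(S,B)$ is a covering pair and that (3.5) is an equality. ∎

**A normal form.** Let $\mathcal C_d$ consist of the images, under invertible linear maps, of admissible skew coproducts with all $n_k\le d$. The linear map together with the data in (3.1) is a *normal form* of the pair.

**Theorem 3.2.** *The class $\mathcal C_d$ contains all covering pairs of dimension at most $d$. It is closed under admissible skew coproducts, and hence under coproducts and under invertible affine maps that keep the origin in the interior. If $(S,B^i)\in\mathcal C_d$ and $B^i$ converges in the Hausdorff metric to a polytope $B$ with $0\in\operatorname{int}(B)$, then $(S,B)\in\mathcal C_d$.*

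*Proof.* The first claim is the case $m=1$, $V=0$. For the second, the linear maps of the parts combine into one block diagonal map. If $B_k$ is itself a skew coproduct with data $B_{kj},\mu_{kj},v_{kj}$, then
$$\frac1{\mu_k}\Big(\frac{B_{kj}+v_{kj}}{\mu_{kj}}+v_k\Big)=\frac{B_{kj}+(v_{kj}+\mu_{kj}v_k)}{\mu_k\mu_{kj}}.\tag{3.6}$$
The new shifts sum to $\sum_{k,j}v_{kj}+\sum_kv_k$, so they also give the correct set $S$.

For the limit, work in the ambient coordinates. The normal form of $B^i$ gives a splitting $\Lambda=\bigoplus_k\Lambda_k^i$. By Lemma 2.1, the translates of $B_k^i$ by $\Lambda_k^i$ cover the span of $\Lambda_k^i$. That span is connected, so $\Lambda_k^i$ is generated by its vectors in
$$B_k^i-B_k^i\subseteq\mu_k^i(B^i-B^i).$$
The sets $B^i$ are uniformly bounded. Hence only finitely many splittings occur, and the weights are bounded away from zero. Since $0\in B_k^i$, the sets $B_k^i$ and the vectors $v_k^i$ are bounded. The representatives $b_k^i$ can be chosen bounded as well.

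Pass to a subsequence on which the splitting is constant and all these data converge. The limits satisfy (3.1). The translates of each limit $B_k$ still cover the span of $\Lambda_k$, so $B_k$ has an interior point $p_k$ in that span. Replace $(S_k^i,B_k^i,v_k^i)$ by $(S_k^i-p_k,B_k^i-p_k,v_k^i+p_k)$. This does not change (3.1), and for large $i$ the parts remain covering pairs by Theorem 3.1 with $m=1$.

The origin is now interior to $B_k$, so the ratio $\psi_k^i/\psi_k$ tends uniformly to $1$. Equality in (2.1) therefore passes to the limit. At $r=0$ it says that $B_k$ is $S_k$-free, and Lemma 2.1 then shows that $(S_k,B_k)$ is a covering pair. ∎

In algorithms, members of $\mathcal C_d$ are given by rational normal forms. For a construction by coproducts and affine maps, (3.6) produces one in polynomial time. The linear map in a normal form is only a change of coordinates, and we omit it from now on.

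## 4 Computing the lifting by solving a game

A *branching tree* for $(S,B)$ is a rooted binary tree with the following labels. Each internal node $u$ carries an affine function $f_u$ whose values on $S$ are odd integers. The two edges below $u$ carry the inequalities $1+f_u\le0$ and $1-f_u\le0$. For each leaf, no point of $\operatorname{int}(B)$ satisfies all the inequalities on the path to that leaf. This is a branch-and-bound proof, with split disjunctions, that $B$ is $S$-free.

**Theorem 4.1.** *Given an admissible skew coproduct, a branching tree for each of its parts, and a vector $r$, one can compute $\psi^*(r)$ by a polynomial-time algorithm that makes one call to a solver for games. If the parts have dimension at most a fixed $d$, the trees need not be supplied.*

The results quoted after Theorem 2.3 then give the answer to our question.

**Corollary 4.2.** *Fix $d$. On $\mathcal C_d$, the unique minimal lifting can be evaluated in time $2^{O(\log^2L)}$ by [20], where $L$ is the input size, and in polynomial time by [15].*

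**Skew coproducts of intervals.** The *standard interval* is the covering pair $(1+2\mathbb Z,[-1,1])$. Its gauge is $|y|$ and its lifting is $\langle y\rangle:=\operatorname{dist}(y,2\mathbb Z)$. We apply $\langle\cdot\rangle$ to vectors componentwise. For a skew coproduct of $n$ standard intervals, $V$ is square and $B$ is the convex hull of the points $(v_k\pm e_k)/\mu_k$. Conditions (3.3) and (3.4) become
$$\zeta\le|V\zeta|\ \Longrightarrow\ \mu\cdot\zeta\le0,\tag{4.1}$$
$$\psi^*(y+V\langle y\rangle)=\mu\cdot\langle y\rangle.\tag{4.2}$$

The next lemma finds transition probabilities for $V$. It is a version of the known correspondence between combinatorial cubes, hidden Minkowski matrices and Markov decision processes [16, 19]; see also [13] for the link between games and complementarity. We prove the form we need.

**Lemma 4.3.** *Assume (4.1), and let $M=\lambda V$ with $0<\lambda<1$. One can compute in polynomial time a matrix $Z$ such that both matrices $P^\pm=I-(I\pm M)Z$ are stopping.*

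*Proof.* The conditions on $Z$ are linear inequalities, so it suffices to prove existence. We first show that
$$\zeta\le|M\zeta|,\ \ \zeta\ne0\quad\Longrightarrow\quad\mu\cdot\zeta<0.\tag{4.3}$$
For such a $\zeta$ and each $k$, either $\zeta_k<|V\zeta|_k$ or $\zeta_k=(V\zeta)_k=0$. Choose $j$ with $\zeta_j\ne0$. Then $\zeta+\varepsilon e_j$ satisfies the hypothesis of (4.1) for small $\varepsilon>0$. Hence $\mu\cdot\zeta\le-\varepsilon\mu_j<0$.

Below, $\Sigma$ denotes a diagonal matrix with entries in $[-1,1]$. Every nonnegative combination of rows of $I+M$ and $I-M$ has the form $x^T(I+\Sigma M)$, where $x_j\ge0$ is the total weight on the two rows numbered $j$.

We claim that for each $k$ there is a vector $\zeta^k$ with
$$\mu\cdot\zeta^k>0,\qquad((I\pm M)\zeta^k)_j\le0\quad\text{for all }j\ne k.$$
Otherwise Farkas' lemma gives $\mu^T=x^T(I+\Sigma M)$ with $x_k=0$. Choose $\zeta\ne0$ solving the $n-1$ equations $((I+\Sigma M)\zeta)_j=0$, $j\ne k$, and choose its sign so that $\zeta_k\le0$. Then $\zeta\le|M\zeta|$ and $\mu\cdot\zeta=0$, contrary to (4.3).

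Let $Z_0$ have columns $\zeta^1,\dots,\zeta^n$. For every $\Sigma$, the matrix $G_\Sigma=(I+\Sigma M)Z_0$ has nonpositive off-diagonal entries. By (4.3), $(I+\Sigma M)\zeta\le0$ implies $\mu\cdot\zeta\le0$. So Farkas' lemma gives $x\ge0$ with $x^T(I+\Sigma M)=\mu^T$, and then $x^TG_\Sigma=\mu^TZ_0>0$. A matrix with these two properties has a nonnegative inverse [7, Chapter 6].

Consequently, no $\Sigma$ and no nonzero $x\ge0$ satisfy $x^TG_\Sigma\le0$. By Farkas' lemma once more, some $\beta\ge0$ satisfies both $(I+M)Z_0\beta>0$ and $(I-M)Z_0\beta>0$. Take $Z=\kappa Z_0\operatorname{diag}(\beta)$, with $\kappa>0$ so small that the diagonal entries of $(I\pm M)Z$ are at most $1$. ∎

**Lemma 4.4.** *Theorem 4.1 holds for skew coproducts of standard intervals.*

*Proof.* Take $H$ from Fact 2.2. Choose $\lambda\in(0,1)$ of polynomial size such that the absolute row sums of $(1-\lambda)V$ are below $1/(2H^3)$, and put $M=\lambda V$. It suffices to solve
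$$y+M\langle y\rangle=r.\tag{4.4}$$
Indeed, $y+V\langle y\rangle$ is then within $1/(2H^3)$ of $r$. By (4.2), $\mu\cdot\langle y\rangle$ approximates $\psi^*(r)$ well enough for Fact 2.2.

Take $Z$ and $P^\pm$ from Lemma 4.3, and let $\gamma<1$ be the largest row sum of $P^+$ and $P^-$. Define
$$g(p,q)=\min_{j\in\mathbb Z}\max\{p+2j,\ q-2j\}=\frac{p+q}2+\Big\langle\frac{p-q}2\Big\rangle,$$
and consider the system
$$z_k=g\big((P^+z)_k+r_k,\ (P^-z)_k-r_k\big),\qquad k=1,\dots,n.\tag{4.5}$$
Its right side is a contraction, so it has a unique solution $z$. Put $y=r-MZz$. The two arguments of $g$ have half-sum $(z-Zz)_k$ and half-difference $y_k$. Thus (4.5) says $Zz=\langle y\rangle$, and $y$ solves (4.4). Moreover,
$$z=\tfrac12(P^++P^-)z+\langle y\rangle,\qquad y=r+\tfrac12(P^+-P^-)z.$$
Hence $\|y\|_\infty\le\|r\|_\infty+1/(1-\gamma)\le2^\ell$ for a polynomially bounded integer $\ell\ge2$.

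The minimum in $g$ may still involve exponentially many values of $j$. We replace it by a short sequence of binary choices. For $i\ge1$ let
$$F_i(p,q)=\big(\max\{p,q\}-2^i,\ \min\{p,q\}+2^i\big).$$
This map preserves the half-sum and changes the half-difference $\delta$ to $|\delta|-2^i$. So it preserves $g$, and it turns the bound $|\delta|\le2^{i+1}$ into $|\delta|\le2^i$. Starting from $|\delta|\le2^\ell$, apply $F_{\ell-1},\dots,F_1$ in turn. Then $|\delta|\le2$, and in this range
$$g(p,q)=\min\big\{\max\{p,q\},\ \min\{p,q\}+2\big\}.$$

For each $k$, introduce one variable for every maximum and minimum in this computation. The variables form $\ell+1$ layers, and the last layer is $z$. Each variable is the maximum or minimum of two affine functions of the preceding layer, where the first layer reads from $z$. The coefficients of these functions are nonnegative. They sum to at most $\gamma$ in the first layer and to $1$ in the others.

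Let $\theta=1-(1-\gamma)/(2\ell)$, so that $\theta^\ell>\gamma$. Multiply the variables of layer $i$ by $\theta^{i-1}$. The coefficient sums become at most $\gamma\theta^{-\ell}<1$ in the first layer and $\theta<1$ in the others. We have obtained a game with $n(2\ell+1)$ states. The solution of (4.5), together with its intermediate values, solves this game after scaling. By uniqueness, the solver returns it. ∎

**Replacing a part by intervals.** We now map an arbitrary part into a simplex built from its branching tree. The sign pattern used below is that of the mixed dominating matrices of Fischer and Shapiro [11].

**Lemma 4.5.** *Given a covering pair $(S,B)$ and a branching tree, one can compute in polynomial time an admissible skew coproduct $(S',B')$ of standard intervals and a linear map $A$ with $A(S)\subseteq S'$ and $A(B)\subseteq B'$.*

*Proof.* Write the inequalities on the path to a leaf $l$ as $1+\sigma_{lu}f_u\le0$, where $u$ runs over the ancestors of $l$ and $\sigma_{lu}=\pm1$. They imply $\psi\ge1$. Linear programming duality, or Farkas' lemma if they are inconsistent, gives $c_{lu}\ge0$ with
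$$\sum_uc_{lu}\big(1+\sigma_{lu}f_u(x)\big)\ge1-\psi(x)\qquad\text{for all }x.\tag{4.6}$$
If $c_{lu}=0$ for all leaves $l$ below one child of $u$, replace the subtree at $u$ by the subtree at that child. The remaining leaves still satisfy (4.6). Repeat this as long as possible. We are left with $q$ internal nodes and $q+1$ leaves, where $q\ge1$ by (4.6) at $x=0$.

Define $E:\mathbb R^q\to\mathbb R^{q+1}$ by $E(\xi)_l=\sum_uc_{lu}(1+\sigma_{lu}\xi_u)$. Equivalently,
$$E(\xi)=\sum_u\big((1+\xi_u)c_u^++(1-\xi_u)c_u^-\big).$$
Here $c_u^+$ and $c_u^-$ are nonzero nonnegative vectors, supported on the leaves below the two children of $u$ respectively.

The solutions $\omega$ of the equations $\omega\cdot c_u^+=\omega\cdot c_u^-$ form a line spanned by a positive vector. This follows by induction from the leaves: each of the two subtrees below $u$ contributes such a line, and the equation at $u$ fixes a positive ratio between them. Scale $\omega$ so that the numbers $\mu_u=2\omega\cdot c_u^\pm$ sum to $1$.

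It follows that the vectors $c_u^+-c_u^-$ are linearly independent, and that $E$ is a bijection onto the hyperplane $\omega\cdot x=1$. So $\Delta=\{\xi:E(\xi)\ge0\}$ is a simplex with interior $\{\xi:E(\xi)>0\}$. Let $S_0=\mathbf 1+2\mathbb Z^q$. For $\xi\in S_0$ we can walk from the root to a leaf $l$ with all $1+\sigma_{lu}\xi_u\le0$, and then $E(\xi)_l\le0$. Thus $\Delta$ is $S_0$-free.

Put $p_u^\pm=E^{-1}(2c_u^\pm/\mu_u)\in\Delta$ and $v_u=\mu_u(p_u^++p_u^-)/2$. Since $p_u^+-p_u^-=2e_u/\mu_u$, we have $p_u^\pm=(v_u\pm e_u)/\mu_u$. Also
$$E\Big(\sum_uv_u\Big)=\sum_u(c_u^++c_u^-)=E(0),$$
so $\sum_uv_u=0$. Hence $S_0$ and the convex hull of the points $p_u^\pm$ form a skew coproduct of standard intervals. This hull lies in $\Delta$, so it is $S_0$-free. Theorem 3.1, applied after moving an interior point to the origin, shows that it is maximal. It therefore equals $\Delta$.

The map $f=(f_u)_u$ sends $S$ into $S_0$. By (4.6), it sends $B$ into $\Delta$ and $0$ into $\operatorname{int}(\Delta)$. Take $A=f-f(0)$, $S'=S_0-f(0)$ and $B'=\Delta-f(0)$. ∎

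**Proof of Theorem 4.1.** Apply Lemma 4.5 to each part to obtain $(S_k',B_k')$ and $A_k$, and let $A=\operatorname{diag}(A_1,\dots,A_m)$. Let $(S',B')$ be the skew coproduct of the pairs $(S_k',B_k')$ with weights $\mu$ and matrix $AV$. Then $A(S)\subseteq S'$ and $A(B)\subseteq B'$.

Denote the new gauges by $\psi_k'$. We have $\psi_k'(A_ky_k)\le\psi_k(y_k)$. So the strict form of (3.2) gives $0\in\operatorname{int}(B')$, and condition (3.3) for $B$ implies (3.3) for $B'$. Thus $(S',B')$ is admissible. By (3.6) it is a skew coproduct of standard intervals.

Let $\varphi$ be the gauge of $B'$. Since $A$ maps $B$ into $B'$ and $\Lambda$ into the lattice of $S'$, we have $\varphi^*(Ar)\le\psi^*(r)$ for all $r$. By Lemma 2.1,
$$1\le\varphi^*(Ar)+\varphi^*(Ab-Ar)\le\psi^*(r)+\psi^*(b-r)=1.$$
Hence $\psi^*(r)=\varphi^*(Ar)$, which Lemma 4.4 computes.

Finally, in dimension at most $d$, Lenstra's method [17] builds a branching tree for a part $(S_k,B_k)$ in polynomial time. Suppose the current path confines us to an affine subspace $U$ that is spanned by points of $S_k$ and meets $\operatorname{int}(B_k)$. Then $\dim U\ge1$. The algorithmic flatness theorem gives an affine function $f$ that is odd-valued on $S_k$, takes every odd value on $S_k\cap U$, and varies over $B_k\cap U$ by at most a constant depending on $d$. Branch on $f-2j$ for boundedly many consecutive integers $j$. The two outer branches miss $B_k$. The others are hyperplanes of $U$, on which we recurse. ∎

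## 5 Solving a game by computing a lifting

**Theorem 5.1.** *Fix a rational $\varepsilon\in(0,\frac12)$. Given a game with solution $x$, a state $i$ and a number $c$, one can construct in polynomial time a crosspolytope in $\mathcal C_1$ and a vector $r$ such that $\psi^*(r)\ge1-\varepsilon$ if $x_i>c$, and $\psi^*(r)\le\varepsilon$ otherwise.*

A game can be solved by bisection on $c$. So Theorems 4.1 and 5.1 give the equivalence stated in the introduction, for every fixed $d\ge1$. We first associate a polytope with the transition matrices.

**Lemma 5.2.** *Let $P^\pm$ be stopping and let $\alpha>0$. Put*
$$Z=I-\tfrac12(P^++P^-),\qquad V=\tfrac12(P^--P^+)Z^{-1},\qquad\mu^T=\alpha^TZ^{-1},$$
*with $\alpha$ scaled so that $\mu\cdot\mathbf 1=1$. The skew coproduct of standard intervals with data $\mu,V$ is admissible, and $B$ is a crosspolytope. Its lifting is $\psi^*(r)=\alpha\cdot z$, where $z$ solves (4.5).*

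*Proof.* We have $Z^{-1}\ge I$ entrywise, so $\mu>0$. Also $(I\pm V)Z=I-P^\pm$. In particular, $t=Z\mathbf 1$ satisfies $t>|Vt|$. After scaling $t$, the strict form of (3.2) with $y=-Vt$ gives $0\in\operatorname{int}(B)$.

Suppose $\zeta\le|V\zeta|$, and write $\zeta=Z\xi$. For each $k$, one of the two inequalities $\xi_k\le(P^\pm\xi)_k$ holds. At a largest coordinate of $\xi$ this forces $\xi_k\le0$. Hence $\mu\cdot\zeta=\alpha\cdot\xi\le0$, which proves (4.1).

Let $\Sigma$ be diagonal with entries $\sigma_k=\pm1$. The matrix $P=I-(I+\Sigma V)Z$ takes each row from $P^+$ or $P^-$, so it is stopping. Thus $\omega^T=\alpha^T(I-P)^{-1}$ is positive, and $\omega^T(I+\Sigma V)=\mu^T$. For $a=\Sigma\omega$ we obtain
$$a\cdot\frac{v_k+\sigma_ke_k}{\mu_k}=1,\qquad a\cdot\frac{v_k-\sigma_ke_k}{\mu_k}=1-\frac{2\omega_k}{\mu_k}<1.$$
So every choice of one point from each pair is exactly the set of these points on some face. By taking intersections, the same holds for all subsets of such a choice. These $2^n$ faces are therefore simplicial facets. Each of their ridges lies in two of them, so there are no other facets.

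Finally, the calculation after (4.5), with $M=V$, gives a vector $y$ with $y+V\langle y\rangle=r$ and $\langle y\rangle=Zz$. By (4.2), $\psi^*(r)=\mu\cdot Zz=\alpha\cdot z$. ∎

**Proof of Theorem 5.1.** For a game (2.2), let $\delta_k$ be half the difference between the first and second options of state $k$, evaluated at the solution. We modify the given game in three steps.

First, if $x_i>c$, then $x_i-c$ is bounded below by a computable positive number of polynomial size. After scaling $\rho^\pm$ and $c$, we may assume that $x_i\le c$ or $x_i\ge c+16$. Add two states
$$x'=\max\{(x_i-c)/2,\ 0\},\qquad x''=\min\{x'/2,\ 4\}.$$
Then $x''=4$ if $x_i>c$, and $x''=0$ otherwise.

Second, replace each option $q$ of each state $k$ by $(1-\theta)x_k+\theta q$, where $0<\theta<1$. This keeps the solution and multiplies $\delta$ by $\theta$. For a suitable $\theta$ of polynomial size we get $|\delta|\le\mathbf 1$.

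Third, let $K\ge1$ be the sum of the entries of $(I-\frac12(P^++P^-))^{-1}$ for the current game. Put $\eta=\varepsilon/(2K)$, and add the state
$$x_0=\max\{(1-\eta)x_0+\tfrac\eta2x'',\ 0\}.$$
Then $x_0=x''/2$. So $\delta_0=1$ if $x_i>c$, and $\delta_0=0$ otherwise.

Apply Lemma 5.2 to the resulting game, with $\alpha_0=1$ and all other $\alpha_k=\eta$ before scaling. Row $0$ of $Z^{-1}$ is $\frac2{1+\eta}(e_0^T+\frac\eta4 R)$, where $R$ is the row of $Z^{-1}$ belonging to $x''$. Before scaling, therefore, $\mu_0\ge1$ and the other entries of $\mu$ sum to at most $2\eta K=\varepsilon$. After scaling, $\mu_0\ge1-\varepsilon$.

Let $\chi$ be the indicator vector of the states that take a minimum, and put $y=\delta+\chi$. Then $\langle y_k\rangle=|\delta_k|$ at a maximum and $\langle y_k\rangle=1-|\delta_k|$ at a minimum. With $\bar\rho=\frac12(\rho^++\rho^-)$, equation (2.2) and the definition of $\delta$ give
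$$\langle y\rangle=Zx-\bar\rho+\chi,\qquad y=\tfrac12(\rho^+-\rho^-)-VZx+\chi.$$
The unknown solution $x$ cancels in
$$r:=y+V\langle y\rangle=\tfrac12(\rho^+-\rho^-)+\chi+V(\chi-\bar\rho),$$
so $r$ can be computed in polynomial time. By (4.2), $\psi^*(r)=\mu\cdot\langle y\rangle$. This is within $\varepsilon$ of $\langle y_0\rangle=\delta_0$. ∎

## 6 Application: Simplicial polytopes and crosspolytopes

For the following polytopes, the normal form need not be part of the input.

**Theorem 6.1.** *Let $(S,B)$ be a covering pair. Suppose $B$ is simplicial and each facet $F$ has exactly one point $s_F$ of $S$ in its relative interior. Then $(S,B)\in\mathcal C_1$, and a normal form can be computed in polynomial time from $S$ and the vertices of $B$.*

*Proof.* Write $s_F=\sum_p\tau_{F,p}\,p$ in barycentric coordinates over the vertices of $F$. We claim that $\tau_{F,p}$ does not depend on $F$. We use twice the following observation: a convex combination of points of $B$ that gives positive weight to a point of $\operatorname{relint}(F)$ lies in $\operatorname{relint}(F)\cup\operatorname{int}(B)$. If it belongs to $S$, it must therefore be $s_F$.

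Let $p$ be a vertex of the facets $F$ and $G$, and let $0<\tau<\tau_{F,p}$. If $w\in\Lambda$ and $\psi(\tau p+w)\le\tau$, then the observation applied to
$$s_F+w=(s_F-\tau p)+(\tau p+w)$$
gives $w=0$. Hence $\psi^*(r)=\psi(r)$ for all $r$ near $\tau p$. For such an $r$ in the interior of the cone over $G$, Lemma 2.1 gives $s\in S$ with $\psi(r)+\psi(s-r)=1$. By the observation, $s=s_G$. Letting $r\to\tau p$, we get $(s_G-\tau p)/(1-\tau)\in B\cap\operatorname{aff}(G)=G$. Thus $\tau\le\tau_{G,p}$, and the claim follows by symmetry. Write $\tau_p$ for the common value.

Call vertices $p,p'$ *equivalent* if $\tau_p=\tau_{p'}$ and $\tau_p(p-p')\in\Lambda$. Comparing $s_F$ and $s_G$ shows that adjacent facets differ by an exchange of equivalent vertices. Hence every facet meets every equivalence class, and no facet contains a whole class.

Fix a facet $F$ with vertices $p_1,\dots,p_n$, and let $p_k'$ be the vertex that replaces $p_k$ in the adjacent facet. Suppose $p'\notin F$ is equivalent to $p_k$. Then $s_F+\tau_{p_k}(p'-p_k)$ belongs to $S$ and is a positive convex combination of $p'$ and the $p_j$ with $j\ne k$. These vertices must lie on a facet, so $p'=p_k'$.

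It follows that $B$ is the convex hull of the segments $[p_k,p_k']$, and that these segments connect each class. Their directions are linearly independent. Otherwise a nonzero linear function would be constant on each class, and the face maximizing it would contain a whole class.

Put $\mu_k=\tau_{p_k}$ and $v_k=\mu_k(p_k+p_k')/2$, and choose coordinates in which $\mu_k(p_k-p_k')=2e_k$. Then $B$ is a skew coproduct of standard intervals, with translated lattice $S'=s_F+2\mathbb Z^n\subseteq S$. By Theorem 3.1, $(S',B)$ is a covering pair. Its lifting is at least $1$ at every $s\in S$. By Lemma 2.1 it vanishes at $s_F-s$, so $s\in S'$. Hence $S'=S$.

To compute the normal form, find one facet and its neighbors by linear programming. The vectors $\mu_k(p_k-p_k')$ form a basis of $\Lambda$, so they are primitive. This determines $\mu_k$ and $v_k$. ∎

We finish with three examples.

1. **All crosspolytopes.** A maximal $S$-free crosspolytope has exactly one point of $S$ in the relative interior of each facet. Indeed, such points on different facets are incongruent modulo $2\Lambda$, since their midpoint is interior. There are $2^n$ facets, so each facet uses only one class. Two points in the relative interior of one facet would give two consecutive, and hence incongruent, points on the segment between them. Theorem 6.1 therefore applies. For crosspolytopes with the covering property, given by their vertices, evaluating the lifting is polynomial-time equivalent to solving simple stochastic games.

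2. **Sets that the three operations miss.** Take $n\ge3$ standard intervals, $\mu_k=1/n$, and small generic vectors $v_k$. If $\zeta\le|V\zeta|$, then the positive entries of $\zeta$ sum to at most $\|V\zeta\|_1\le\frac12\|\zeta\|_1$, so (4.1) holds. We obtain a crosspolytope with the covering property.

   Any $n+1$ of its vertices are affinely independent. If they include $j$ opposite pairs, then projecting along those $j$ diagonals gives $n-j+1$ generic points of $\mathbb R^{n-j}$. On the other hand, the vertices of a coproduct lie in two affine subspaces whose positive dimensions sum to $n$, and this property survives affine maps and limits. Here two such subspaces contain at most $n+2<2n$ vertices. So this set cannot be obtained from lower-dimensional ones by the three operations.

3. **Generalized cross-polytopes.** For the family of [6], no game is needed. For $h\ge0$, the inequality $\psi^*(r)\le h$ means $r\in hB+\Lambda$. We decide this by undoing the construction. For a translation,
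$$r\in h(B+v)+\Lambda\iff r-hv\in hB+\Lambda.$$
For a coproduct $B=\operatorname{conv}\big(\frac{B_1}{\mu}\cup\frac{B_2}{1-\mu}\big)$ with an interval $B_2$, find by rounding the least $h_2\ge0$ with $r_2\in h_2B_2+\Lambda_2$. Put $h_1=(h-(1-\mu)h_2)/\mu$. Since $0\in B_1$,
$$r\in hB+\Lambda\iff h_1\ge0\ \text{ and }\ r_1\in h_1B_1+\Lambda_1.$$
The whole test takes $O(n^2)$ arithmetic operations. Each step is affine in $(r,h)$ and the rounded integer, with coefficients of polynomial size, so encoding lengths grow additively. Bisection on $h\in[0,1]$ and Fact 2.2 give $\psi^*(r)$ in polynomial time.

For an arbitrary covering pair, Theorem 4.1 with $m=1$ gives a reduction that is polynomial in the size of a branching tree, which may be large. However, every value $\psi^*(r)$ has a short certificate, namely $w\in\Lambda$ and $s\in S\cap B$ with $r+w\in R(s)$. This leaves the following problem open.

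**Question 6.2.** Can $\psi^*$ be evaluated in polynomial time for every covering pair, given only $S$ and the vertices of $B$?
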